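# The Last Iterate of the Shuffling Momentum Gradient Method Can Converge to a Local Maximum: Sharp Stepsize Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Xu (2025) proved that the shuffling momentum gradient (SMG) method, with suitable diminishing stepsizes, converges to a stationary point of a smooth coercive Kurdyka-Łojasiewicz (KL) objective under any shuffling strategy. We show that under their assumptions this point can be a strict local maximizer, and we determine which polynomial stepsizes prevent it. For every stepsize $\alpha_t=\gamma t^{-p}$ with $1/2<p\le1$ and every momentum parameter in $[0,1)$, we construct such a problem in $\mathbb R^3$. If the schedule starts at a sufficiently large index, there is an open set of initial points from which, for every sequence of permutations, the loss increases in every epoch and the iterates converge to a strict local maximizer. This includes random reshuffling without momentum. Conversely, suppose that the losses have Lipschitz gradients and Hölder smoothness of order $m\ge2$, the stepsizes are small, and the permutations do not depend on the initial point. Then almost every initial point avoids all strict local maximizers whenever
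$$\max\Big\{\frac{m-1}{2m-3},\ \frac35\Big\}<p\le1 .$$
Over all prescribed orders, this threshold is sharp for every $m$. It equals $2/3$ for Lipschitz Hessians. It remains $3/5$ for real-analytic losses, as we show with a planar example and a specially designed order.

**Keywords:** Shuffling momentum gradient method, random reshuffling, last-iterate convergence, local maximizers, Kurdyka-Łojasiewicz inequality

## 1. Introduction

We study shuffling methods for the finite-sum problem
$$\min_{x\in\mathbb R^d}\Big\{F(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
where the losses $f_i$ are smooth and may be non-convex. These methods visit each loss once per epoch. Random reshuffling (RR) draws a new order in each epoch, shuffle once (SO) reuses one random order, and incremental gradient (IG) reuses one deterministic order. The SMG method of Tran et al. (2021) mixes each sampled gradient with the average gradient of the previous epoch.

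Liang and Xu (2025) analyze the last iterate of SMG, which is the point returned in practice. Under coercivity and the KL inequality, they prove that it converges to a stationary point for arbitrary orders. For KL exponent $1/2$, they show that its distance to the limit is $\mathcal O(1/T)$.

We ask whether "stationary point" can be strengthened. A modest improvement would be that the limit is not a strict local maximizer. Gradient descent with small steps has this property unless it starts at the maximizer, because it decreases $F$. SMG decreases $F$ only up to an error of order $\alpha_t^3$ per epoch. We show that these errors, although summable, can carry an open set of initial points to a maximizer. Whether this is possible depends on the decay of the stepsize and the smoothness of the losses.

### 1.1 Related work

Li et al. (2023) established convergence of the RR iterates under the KL inequality, and Qiu et al. (2024) studied RR with momentum. Mordukhovich and Pérez-Aros (2026) treat an inexact proximal version without the quasi-additivity condition of earlier work. They also give an example whose iterates fail to converge under weaker stepsize conditions. These convergence theorems identify the limit as a stationary point.

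Avoidance theorems usually concern strict saddles, that is, stationary points at which the Hessian has a negative eigenvalue. They are known for stochastic approximation with exciting noise (Pemantle, 1990) and for randomly initialized deterministic methods (Lee et al., 2019; Panageas et al., 2019; Muşat and Boumal, 2026). The closest positive result is due to Qiu et al. (2026), who prove that randomly initialized RR with square-summable stepsizes almost surely avoids strict saddles. It does not cover a maximizer at which the Hessian vanishes or does not exist.

On the negative side, Ziyin et al. (2022) show that SGD with a large constant stepsize can converge to a local maximizer. Li (2026) and Li and Hu (2026) construct nonsmooth objectives on which stochastic subgradient iterates are attracted to a non-minimizing critical point. In our examples the gradients are Lipschitz, the stepsizes vanish and can be uniformly small, and the only perturbation comes from processing the losses in sequence.

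Several of our tools are known. The second-order expansion of an epoch appears in Gürbüzbalaban et al. (2021), Smith et al. (2021) and Nguyen et al. (2026). Auxiliary sequences that absorb momentum are standard (Liu et al., 2020). Rajput et al. (2022) and Lu et al. (2022) choose permutations to control the trajectory, with the aim of faster convergence. Proposition 2 uses Mañé's device of sending an expanding direction to a contracting one (see Bochi, 2002).

### 1.2 Contribution

- **Convergence to a maximizer for every order.** For each $p\in(1/2,1]$, Theorem 2 gives an instance satisfying all assumptions of Liang and Xu (2025) on which a strict local maximizer attracts an open set. When the schedule starts late enough, one open set works for all orders, and the loss increases in every epoch. The example also covers the precise setting of their $\mathcal O(1/T)$ theorem.
- **A matching avoidance theorem.** For losses with Lipschitz gradients and smoothness order $m\in[2,4]$, Theorem 1 excludes strict local maximizers from almost every initial point. It requires a prescribed order and small non-summable stepsizes with $\alpha_t=o(t^{-(m-1)/(2m-3)})$. It needs neither the KL inequality nor negative curvature.
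- **Smoothness beyond order four does not help.** For each $p\in(0,3/5]$ and $n\ge4$, Theorem 3 gives real-analytic losses and a prescribed order for which a strict local maximizer attracts an open set.

### Notations

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, $e_j$ is the $j$-th unit vector, and $x^{(j)}$ is the $j$-th coordinate of $x$. A matrix is *Hurwitz* if all its eigenvalues have negative real part. A *null set* has Lebesgue measure zero. The constant $C$ may change from line to line. For $m\ge2$ we set
$$p_m=\frac{m-1}{2m-3}.$$
This is decreasing in $m$, with $p_2=1$, $p_3=2/3$ and $p_4=3/5$.

## 2. Algorithm and Assumptions

Section 2.1 recalls the method, and Section 2.2 defines the problem classes.

### 2.1 Shuffling momentum gradient algorithm

**Algorithm 1 (SMG).** Choose $\beta\in[0,1)$, a starting index $t_0\ge1$ and an initial point $x_{t_0}$. Set $v_{t_0-1}=0$. For $t=t_0,t_0+1,\dots$:

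1. Choose a permutation $\pi^t$ of $[n]$ and set $x_{t,0}=x_t$.
2. For $i=1,\dots,n$, compute
$$g_{t,i}=\nabla f_{\pi^t(i)}(x_{t,i-1}),\qquad x_{t,i}=x_{t,i-1}-\alpha_t\big(\beta v_{t-1}+(1-\beta)g_{t,i}\big).$$
3. Set $x_{t+1}=x_{t,n}$ and $v_t=\frac1n\sum_i g_{t,i}$.

For $t_0=1$, this is Algorithm 1 of Liang and Xu (2025), whose $\tilde x_t$ is our $x_{t+1}$. A larger $t_0$ only shifts the stepsize schedule. The case $\beta=0$ gives the usual RR, SO and IG methods. Summing the inner steps yields
$$x_{t+1}=x_t-n\alpha_t\big(\beta v_{t-1}+(1-\beta)v_t\big).\tag{2}$$
We call the sequence $(\pi^t)$ an *order*. It is *prescribed* if the same sequence is used for all initial points.

### 2.2 Basic assumptions

**Assumption 1.** *Each $f_i$ is bounded from below and has an $L$-Lipschitz gradient.*

**Definition 1.** *Let $m\ge2$ and $k=\lceil m\rceil-1$. A function belongs to $\mathcal H^m$ if it is $C^k$ and its $k$-th derivative is locally Hölder continuous with exponent $m-k$.*

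Thus $\mathcal H^2$ means a locally Lipschitz gradient, and $\mathcal H^3$ means a locally Lipschitz Hessian. The classes shrink as $m$ grows, and $C^4\subset\mathcal H^4$.

**Definition 2.** *Let $\theta\in[1/2,1)$. An instance of (1) is $\theta$-admissible if Assumption 1 holds, each $\nabla f_i$ is bounded, $F$ is coercive, and every $\bar x$ has a neighborhood on which*
$$\|\nabla F(x)\|\ge\frac{|F(x)-F(\bar x)|^\theta}{c(1-\theta)}\tag{3}$$
*for some $c>0$. It is admissible if it is $\theta$-admissible for some $\theta$.*

Such an instance satisfies Assumptions 1–3 of Liang and Xu (2025), with desingularizing function $\rho(s)=cs^{1-\theta}$.

## 3. Avoidance of Local Maximizers

This section gives the positive result, and Appendix B contains the proofs. The first step is a bound on how slowly a run can approach a maximizer.

**Lemma 1.** *Let Assumption 1 hold, $\alpha_t\le1/(6nL)$, and $\alpha_t=o(t^{-p})$ for some $p\in(1/2,1]$. If $x_t$ converges to a local maximizer $x^*$ of $F$, then $\|x_t-x^*\|=o(t^{1-2p})$.*

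If the Hessian vanishes at $x^*$, this bound limits the curvature that the run encounters. It therefore limits how quickly two runs can approach each other. Comparing the two rates gives the following theorem.

**Theorem 1.** *Let Assumption 1 hold, and let all $f_i\in\mathcal H^m$ with $2\le m\le4$. Suppose that*
$$0<\alpha_t\le\frac1{6nL},\qquad\sum_t\alpha_t=\infty,\qquad\alpha_t=o(t^{-p_m}).$$
*Then the following hold for every $\beta\in[0,1)$ and every prescribed order.*

*(a) Let $x^*$ be a local maximizer. If $m=2$, or if $m>2$ and $\nabla^2F(x^*)=0$, then at most one initial point gives $x_t\to x^*$.*

*(b) The initial points from which $x_t$ converges to a strict local maximizer form a null set.*

**Remark 1.** By Fubini's theorem, convergence to a strict local maximizer has probability zero if the initial point has a density and the order is independent of it. This covers RR, SO and IG. The new ingredient is part (a). Maximizers with a nonzero Hessian are strict saddles, and we handle them by a standard cone argument. For RR, that case is treated by Qiu et al. (2026).

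## 4. Convergence to Local Maximizers under the Kurdyka-Łojasiewicz Inequality

This section shows that Theorem 1 is sharp, and Appendix C contains the proofs. Section 4.1 introduces the objectives, Sections 4.2 and 4.3 give the two examples, and Section 4.4 states the resulting threshold.

### 4.1 Self-similar objectives

Let $\Omega$ be skew-symmetric and put $\Lambda=I+\Omega$. Then $e^{\tau\Lambda}$ is a rotation followed by a dilation by $e^\tau$. We call $Q:\mathbb R^d\to\mathbb R$ an *$(m,\Omega)$-profile* if $Q(0)=0$, $Q$ is positive and $C^\infty$ away from the origin, and
$$Q(e^{\tau\Lambda}x)=e^{m\tau}Q(x)\qquad\text{for all }\tau,\ x.$$
Differentiating in $x$ and in $\tau$ gives
$$\nabla Q(e^{\tau\Lambda}x)=e^{(m-1)\tau}e^{\tau\Omega}\nabla Q(x),\qquad\langle\nabla Q(x),\Lambda x\rangle=mQ(x).\tag{4}$$

**Lemma 2.** *Let $Q$ be an $(m,\Omega)$-profile with $m\ge2$, and define*
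$$F=(1+Q)^{1/m}+(m+1)(1+Q)^{-1/m}.\tag{5}$$
*Then $F\in\mathcal H^m$ is coercive, has a bounded Lipschitz gradient, and satisfies (3) at every point with $\theta=1-1/m$. The origin is a strict local maximizer, and near it $\nabla F(x)=-(1+\mathcal O(\|x\|^m))\nabla Q(x)$.*

### 4.2 A maximizer that attracts under every order

In the first example, each epoch adds a displacement in the direction $-e_3$ whose leading term is independent of the permutation. The iterates then follow a spiral toward the origin. In rotating and expanding coordinates this spiral becomes a fixed point, and the next proposition makes that point stable.

**Proposition 1.** *Let $m\ge2$ and $K=1021$. There exist a skew-symmetric $\Omega\in\mathbb R^{3\times3}$ with $\Omega e_3=0$, an $(m,\Omega)$-profile $Q_0$, and a point $y^*\ne0$ such that*
$$\Phi(y)=\Lambda y+\nabla Q_0(y)-Ke_3$$
*vanishes at $y^*$ and has a Hurwitz Jacobian there. For $m=2$, one can also ensure that $\|\nabla Q_0\|^2\ge45\,Q_0$ everywhere.*

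**Theorem 2.** *Let $p\in(1/2,1]$, $\gamma>0$, $\beta\in[0,1)$ and $n\ge2$. Set*
$$\alpha_t=\gamma t^{-p},\qquad m=\frac{3p-1}{2p-1},\qquad\theta=\frac p{3p-1},$$
*so that $p=p_m$. There exist an integer $T$ and a $\theta$-admissible instance on $\mathbb R^3$, with all $f_i\in\mathcal H^m$ and a strict local maximizer at $0$, such that the following hold.*

*(a) For each $t_0\ge T$, there is a nonempty open set $U$ such that, for every $x_{t_0}\in U$ and every order,*
$$F(x_{t+1})>F(x_t)\quad\text{for all }t\ge t_0,\qquad\|x_t\|=\Theta(t^{1-2p}).$$

*(b) For each $1\le t_0<T$ and each prescribed order, there is a nonempty open set of initial points for which $\|x_t\|=\Theta(t^{1-2p})$ and the loss increases in every epoch $t>T$.*

*(c) If $p=1$, then (3) holds at the origin with $\theta=1/2$ and $c=\sqrt{n\gamma/10}$. Hence $\alpha_t=10c^2/(nt)$.*

**Remark 2.** Corollary 3 of Liang and Xu (2025) requires $p>(1+\theta)/(1+3\theta)$. For our $\theta$, this reads $(2p-1)(3p-1)>0$, so every example lies in their range. For $p=1$ and $t_0=1$, the attracted runs satisfy the hypotheses of their Theorem 6, including its stepsize constant. Its $\mathcal O(1/T)$ rate is therefore attained by runs that converge to a maximizer. In part (a), the last iterate always has the largest loss among all epoch iterates so far.

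**Remark 3.** Without coercivity, one can replace (5) by $F=1/(1+Q)$. The proof of Theorem 2(a) is unchanged, and the limit is then the unique global maximizer.

### 4.3 Real-analytic losses

As $m\to\infty$, the exponent $p_m$ tends to $1/2$. One might therefore expect every $p>1/2$ to be safe for analytic losses. This fails because the order itself can move the iterates around the maximizer. We use the positive definite quartic
$$P(x)=\big((x^{(1)})^2-4(x^{(2)})^2\big)^2+(x^{(2)})^4,\qquad x\in\mathbb R^2.$$

**Proposition 2.** *For every $\lambda>0$, there exist a smooth periodic curve $Y:\mathbb R\to\mathbb R^2$ and a constant $C$ such that the transition matrix $\Psi$ of $\xi'=\nabla^2P(Y(\tau))\,\xi$ satisfies*
$$\|\Psi(\tau+s,\tau)\|\le Ce^{-\lambda s}\qquad\text{for all }\tau\in\mathbb R,\ s\ge0.$$

**Theorem 3.** *Let $p\in(0,3/5]$, $\gamma>0$, $\beta\in[0,1)$, $n\ge4$ and $\alpha_t=\gamma t^{-p}$. There exist an integer $T$ and a $\frac34$-admissible instance on $\mathbb R^2$, with real-analytic losses and a strict local maximizer at $0$, such that the following holds. For each $t_0\ge T$, there exist a prescribed order and a nonempty open set of initial points from which $\|x_t\|=\mathcal O(t^{-p/3})$.*

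### 4.4 The sharp threshold

Fix $\beta\in[0,1)$ and $n\ge4$. Call an exponent $p\in(0,1]$ *safe* for a class of losses if the conclusion of Theorem 1(b) holds for every admissible instance with losses in that class, in every dimension, for every prescribed order and every schedule $\alpha_t=\gamma t^{-p}$ with $\alpha_{t_0}\le1/(6nL)$.

**Corollary 1.** *(a) For $m\ge2$, the exponent $p$ is safe for $\mathcal H^m$ if and only if $p>\max\{p_m,3/5\}$. It is safe for $C^\infty$ losses, or for real-analytic losses, if and only if $p>3/5$.*

*(b) For $2\le m\le4$ and $p\in(1/2,1]$, the criterion $p>p_m$ remains necessary and sufficient when the order is restricted to any one of RR, SO and IG. For random orders, avoidance is understood almost surely.*

Table 1 summarizes the results.

**Table 1:** Exponents $p\in(1/2,1]$ in the schedule $\alpha_t=\gamma t^{-p}$.

| Losses | Avoidance holds | Avoidance can fail | Orders in the example |
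|---|---|---|---|
| Lipschitz gradient | for no $p$ | $p\le1$ | all |
| Lipschitz Hessian | $p>2/3$ | $p\le2/3$ | all |
| Lipschitz third derivative | $p>3/5$ | $p\le3/5$ | all |
| $C^\infty$ or real-analytic | $p>3/5$ | $p\le3/5$ | one prescribed order |

## 5. Conclusion

Under the assumptions of Liang and Xu (2025), the limit of SMG can be a strict local maximizer. Momentum, random reshuffling and random initialization do not rule this out. Additional smoothness and faster stepsize decay do, and Corollary 1 gives the exact trade-off for polynomial schedules.

The examples are worst-case constructions. They depend on $(p,\gamma,\beta,n)$, and the open sets that we exhibit are small. For analytic losses and $1/2<p\le3/5$, we have not determined whether RR, SO or IG can be attracted to a maximizer, since Theorem 3 uses a designed order.

## Appendix A. Basic Estimates of SMG

For two runs with the same order, write $d_t=x_t-x_t'$ and $d_{t,i}=x_{t,i}-x_{t,i}'$. For one run, write $G_t=\max_i\|g_{t,i}\|$, with $G_{t_0-1}=0$. Set $\bar\alpha_t=\alpha_{t-1}+\alpha_t$.

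**Lemma 3.** *Let Assumption 1 hold and $\alpha_t\le1/(6nL)$. Then, for $0\le i\le n$,*
$$\|d_{t,i}-d_t\|\le2nL\alpha_t\|d_t\|\le\tfrac13\|d_t\|.$$
*In particular, each map $x_{t_0}\mapsto x_t$ is bi-Lipschitz.*

**Proof.** We prove the claim together with $\|v_{t-1}-v_{t-1}'\|\le2L\|d_t\|$, which is trivial for $t=t_0$. Assume this bound at epoch $t$. As long as $\|d_{t,i-1}\|\le\frac43\|d_t\|$, we have $\|g_{t,i}-g_{t,i}'\|\le\frac43L\|d_t\|$, and hence
$$\|d_{t,i}-d_{t,i-1}\|\le2L\alpha_t\|d_t\|.$$
Induction on $i$ proves the claim in epoch $t$. Finally,
$$\|v_t-v_t'\|\le\tfrac43L\|d_t\|\le2L\|d_{t+1}\|,$$
which completes the induction on $t$. ∎

**Lemma 4.** *Let Assumption 1 hold.*

*(a) If $\alpha_t\le1/(6nL)$ and $(x_t)$ is bounded, then $(G_t)$ is bounded.*

*(b) If $\sup_tG_t\le G$ and $t>t_0$, then all inner iterates of epochs $t-1$ and $t$ lie within $nG\bar\alpha_t$ of $x_t$. Both $v_{t-1}$ and $v_t$ lie within $nLG\bar\alpha_t$ of $\nabla F(x_t)$.*

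**Proof.** Each inner step of epoch $t$ has length at most $\alpha_t\max\{G_{t-1},G_t\}$. This gives (b), because each epoch uses every loss once. Under the stepsize bound in (a), it also gives
$$G_t\le\max_i\|\nabla f_i(x_t)\|+\tfrac16(G_{t-1}+G_t).$$
Thus $G_t\le C+G_{t-1}/5$, which proves (a). ∎

**Lemma 5.** *Assume the hypotheses of Lemma 3, let all $f_i\in\mathcal H^m$ with $m>2$, and set $\nu=\min\{m-2,1\}$. Suppose that both runs satisfy $\sup_sG_s\le G$, and that $x_t,x_t'$ lie in a given ball. Then, for $t>t_0$,*
$$\|d_{t+1}-(I-n\alpha_tH_t)d_t\|\le C\alpha_t\bar\alpha_t^{\,\nu}\|d_t\|,\qquad H_t=\int_0^1\nabla^2F(x_t'+sd_t)\,ds,\tag{6}$$
*where $C$ depends only on the instance, $G$ and the ball.*

**Proof.** Let $j\in\{t-1,t\}$. We have $g_{j,i}-g_{j,i}'=M_{j,i}\,d_{j,i-1}$, where $M_{j,i}$ is the average of $\nabla^2f_{\pi^j(i)}$ over the segment $[x_{j,i-1}',x_{j,i-1}]$. By Lemma 4(b), this matrix differs by $\mathcal O(\bar\alpha_t^\nu)$ from the average of the same Hessian over $[x_t',x_t]$. Lemma 3 gives $\|d_{j,i-1}-d_t\|\le6nL\bar\alpha_t\|d_t\|$. Averaging over $i$, we obtain
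$$v_j-v_j'=H_td_t+\mathcal O(\bar\alpha_t^\nu\|d_t\|).$$
Substituting into (2) proves (6). ∎

For the examples, take $\alpha_t=\gamma t^{-p}$ with $0<p\le1$, and define $z_t=x_t-n\beta\alpha_tv_{t-1}$. Then $z_{t_0}=x_{t_0}$, and (2) becomes
$$z_{t+1}=z_t-\eta_tv_t,\qquad\eta_t=n\big((1-\beta)\alpha_t+\beta\alpha_{t+1}\big)=n\alpha_t(1+o(1)).\tag{7}$$
In the next lemma and its applications, asymptotic notation refers to $t\to\infty$ with the instance and the parameters fixed. The estimates are uniform in $t_0$, in the order, and over all runs satisfying the stated bounds.

**Lemma 6.** *Let the losses $f_i=F+h_i$ have bounded Lipschitz gradients, where $h_i\in C^2$ and $\sum_ih_i=0$. Let $\ell$ be a Lipschitz constant of $\nabla F$, and define*
$$b(\pi)=\sum_{j<i}\nabla^2h_{\pi(i)}(0)\,\nabla h_{\pi(j)}(0).$$
*Fix $C_0,a>0$. At any epoch with $\|z_t\|\le C_0t^{-a}$ and $\|\nabla F(z_t)\|\le C_0\alpha_t$, we have $v_{t-1},v_t=\mathcal O(\alpha_t)$, $x_t-z_t=\mathcal O(\alpha_t^2)$, and*
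$$\Big\|v_t-\nabla F(z_t)+\frac{1-\beta}{n}\,\alpha_t\,b(\pi^t)\Big\|\le\Big(\ell\sum_i\|\nabla h_i(0)\|+o(1)\Big)\alpha_t.\tag{8}$$
*If $F\in C^2$ and $\nabla^2F(0)=0$, the right side can be replaced by $o(\alpha_t)$.*

**Proof.** Since the gradients are bounded, $x_t-z_t=\mathcal O(\alpha_t)$, and so $\nabla F(x_t)=\mathcal O(\alpha_t)$. Either $t=t_0$ and $v_{t-1}=0$, or Lemma 4(b) applies. In both cases $v_{t-1}=\mathcal O(\alpha_t)$, and therefore $x_t-z_t=\mathcal O(\alpha_t^2)$.

All inner iterates are $o(1)$, so $g_{t,j}=\nabla h_{\pi^t(j)}(0)+o(1)$. It follows that
$$x_{t,i-1}-x_t=-(1-\beta)\alpha_t\sum_{j<i}\nabla h_{\pi^t(j)}(0)+o(\alpha_t).\tag{9}$$
Using $\sum_i\nabla h_i(x_t)=0$, write
$$v_t=\frac1n\sum_i\nabla F(x_{t,i-1})+\frac1n\sum_i\big(\nabla h_{\pi^t(i)}(x_{t,i-1})-\nabla h_{\pi^t(i)}(x_t)\big).$$
By (9), the first average differs from $\nabla F(z_t)$ by at most the right side of (8). The difference is $o(\alpha_t)$ if $F\in C^2$ and $\nabla^2F(0)=0$. Also by (9), the second average equals $-\frac{1-\beta}n\alpha_tb(\pi^t)+o(\alpha_t)$. This proves (8), which implies $v_t=\mathcal O(\alpha_t)$. ∎

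## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Put $\Delta_t=x_{t+1}-x_t$. By (2) and Lemma 4,
$$\Delta_t=-n\alpha_t(\nabla F(x_t)+\varepsilon_t),\qquad\|\varepsilon_t\|=\mathcal O(\bar\alpha_t)=o(t^{-p}).$$
The descent lemma, Young's inequality and $nL\alpha_t\le1/6$ give
$$F(x_{t+1})-F(x_t)\le-\frac{\|\Delta_t\|^2}{n\alpha_t}+\|\varepsilon_t\|\|\Delta_t\|+\frac L2\|\Delta_t\|^2\le-\frac{\|\Delta_t\|^2}{2n\alpha_t}+n\alpha_t\|\varepsilon_t\|^2.$$
Since $x^*$ is a local maximizer, $F(x_t)\le F(x^*)$ for large $t$. Summing from such a $t$ to infinity yields
$$\sum_{s\ge t}\frac{\|\Delta_s\|^2}{2n\alpha_s}\le F(x_t)-F(x^*)+o(t^{1-3p})\le o(t^{1-3p}).$$
Moreover, $\sum_{t\le s<2t}\alpha_s=o(t^{1-p})$. By the Cauchy-Schwarz inequality,
$$\sum_{t\le s<2t}\|\Delta_s\|=o(t^{1-2p}).$$
As $p>1/2$, we can sum this bound over the blocks $[2^jt,2^{j+1}t)$, $j\ge0$, which proves the lemma. ∎

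### B.2 Proof of Theorem 1

(a) Write $p=p_m$, and suppose that two distinct initial points lead to $x^*$. By Lemmas 3 and 1, $d_t\ne0$ for all $t$, and
$$\|d_t\|=o(t^{1-2p}).\tag{10}$$
We claim that
$$\|d_{t+1}\|\ge(1-o(1/t))\|d_t\|.\tag{11}$$
For $m=2$, this follows from Lemma 3 and $\alpha_t=o(1/t)$.

Let $m>2$ and $\nabla^2F(x^*)=0$. If $m>3$, the third derivative also vanishes at $x^*$, because a nonzero cubic form takes positive values. In all cases, therefore, $\|\nabla^2F(x)\|\le C\|x-x^*\|^{m-2}$ near $x^*$. Since $(m-2)(2p-1)=1-p$, Lemma 1 gives
$$\alpha_t\|H_t\|=o\big(t^{-p-(m-2)(2p-1)}\big)=o(1/t).$$
Lemma 5 applies by Lemma 4(a), and its error coefficient is $o(t^{-p(1+\nu)})$. For $m\le3$, we have $p(1+\nu)=(m-1)^2/(2m-3)>1$. For $m>3$, we have $p(1+\nu)=2p>1$. Hence (6) implies (11).

By (11), for every $\epsilon>0$ the sequence $t^\epsilon\|d_t\|$ is bounded away from zero. Taking $\epsilon=2p-1$ contradicts (10).

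(b) Each strict local maximizer is the unique maximizer on some ball with rational center and radius, so there are countably many. By (a), it remains to treat a single maximizer $x^*$ with $m>2$ and $H=\nabla^2F(x^*)\ne0$.

We have $H\preceq0$. Let $\Pi$ be the orthogonal projection onto the range of $H$, and let $\lambda$ be the smallest modulus of a nonzero eigenvalue. Choose a ball centered at $x^*$ on which $\|\nabla^2F-H\|\le\lambda/8$. For integers $G$ and $T>t_0$, let $W_{G,T}$ be the set of initial points whose runs satisfy $\sup_tG_t\le G$ and have $x_t$ in this ball for all $t\ge T$. These sets increase with $T$, and by Lemma 4(a) they cover all initial points leading to $x^*$.

Fix $G$ and take $T$ large. By (6), any two runs from $W_{G,T}$ satisfy
$$\|d_{t+1}-(I-n\alpha_tH)d_t\|\le\tfrac14n\alpha_t\lambda\|d_t\|\qquad(t\ge T).$$
If $\|\Pi d_t\|\ge\|(I-\Pi)d_t\|$, then $\|d_t\|\le2\|\Pi d_t\|$, and so
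$$\|\Pi d_{t+1}\|\ge\big(1+\tfrac12n\alpha_t\lambda\big)\|\Pi d_t\|\ge\|(I-\Pi)d_{t+1}\|.$$
For distinct runs, iterating this and using $\sum_t\alpha_t=\infty$ would make $d_t$ unbounded. This is impossible, so $\|\Pi d_T\|\le\|(I-\Pi)d_T\|$ for every pair of runs.

The points $x_T$ thus lie on a Lipschitz graph over a subset of the proper subspace $\ker H$, and they form a null set. By Lemma 3, $W_{G,T}$ is null. A countable union finishes the proof. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 2

Self-similarity, compactness of the unit sphere and (4) give, for $x\ne0$,
$$Q(x)=\Theta(\|x\|^m),\qquad\|\nabla Q(x)\|=\Theta(\|x\|^{m-1}),\qquad\|\nabla^jQ(x)\|\le C_j\|x\|^{m-j}.$$
Let $k=\lceil m\rceil-1$. The derivatives of order at most $k$ extend continuously by zero at the origin. We also have
$$\|\nabla^kQ(x)-\nabla^kQ(y)\|\le C\|x-y\|^{m-k}.$$
To see this, use the bound with $j=k+1$ when $\|x-y\|\le\|x\|/2$, and the bound with $j=k$ otherwise. Hence $Q\in\mathcal H^m$.

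Write (5) as $F=\psi\circ Q$. Since $\psi$ is smooth, $F\in\mathcal H^m$. At infinity, $F=\Theta(\|x\|)$ and $\|\nabla^jF\|=\mathcal O(\|x\|^{1-j})$. Thus $F$ is coercive and has a bounded Lipschitz gradient.

Since $\psi'(0)=-1$, the statements about the origin follow, including (3) there with $\theta=1-1/m$. The derivative $\psi'$ has one zero $s^*>0$, given by $(1+s^*)^{2/m}=m+1$, and $\psi''(s^*)>0$. The remaining stationary points therefore form the level set $\{Q=s^*\}$. Near this set,
$$F-\psi(s^*)=\Theta((Q-s^*)^2),\qquad\|\nabla F\|=\Theta(|Q-s^*|).$$
So (3) holds there with exponent $1/2$, and hence with exponent $1-1/m$. At non-stationary points, (3) follows from continuity. ∎

### C.2 Proof of Proposition 1

*Step 1: the derivatives at $y^*$.* Let
$$N=\begin{pmatrix}-3&-1&2\\2&1&0\\2&0&-3\end{pmatrix},\qquad u=\begin{pmatrix}2\\-4\\1\end{pmatrix}.$$
Then $Nu=e_3$ and $\|u\|^2=21$. The characteristic polynomial of $N$ is $s^3+5s^2+s+1$. Its coefficients are positive and $5\cdot1>1$, so $N$ is Hurwitz by the Routh-Hurwitz criterion.

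Put $A=(m-1)KN$, and define
$$\Omega=\tfrac12(A-A^\top),\qquad S=\tfrac12(A+A^\top)-(m-1)I,\qquad y^*=\Lambda^{-1}u,\qquad q=Ke_3-u.$$
The third row and third column of $N$ agree, so $\Omega e_3=0$. The matrix $\Lambda+S=A-(m-2)I$ is Hurwitz, and $\Lambda y^*+q=Ke_3$. It therefore suffices to find a profile with gradient $q$ and Hessian $S$ at $y^*$.

Using $Au=(m-1)Ke_3$ and $\Omega q=-\Omega u$, we get
$$\langle q,u\rangle=1000,\qquad Su=Au-\Omega u-(m-1)u=(m-1)q+\Omega q.\tag{12}$$

*Step 2: the profile.* Define
$$J(y)=\frac{1000}m+\langle q,y-y^*\rangle+\frac12\langle S(y-y^*),y-y^*\rangle,\qquad E(y)=\langle\nabla J(y),\Lambda y\rangle-mJ(y).$$
By (12), $E(y^*)=0$ and $\nabla E(y^*)=Su+(I-\Omega)q-mq=0$. Thus $E(y)=\mathcal O(\|y-y^*\|^2)$.

Let $\Sigma$ be the sphere through $y^*$ centered at the origin. Choose a smooth $\chi:\Sigma\to[0,1]$ equal to one near $y^*$. Take its support so small that $J(\sigma)\ge500/m$ and $\|\Lambda\sigma\|^2\le22$ there. Set
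$$\varphi=\chi J+(1-\chi)\frac{1000}m,\qquad Q_0(e^{\tau\Lambda}\sigma)=e^{m\tau}\varphi(\sigma)\quad(\sigma\in\Sigma),\qquad Q_0(0)=0.$$
The map $(\tau,\sigma)\mapsto e^{\tau\Lambda}\sigma$ is a diffeomorphism from $\mathbb R\times\Sigma$ onto $\mathbb R^3\setminus\{0\}$, and $\varphi\ge500/m$. Hence $Q_0$ is an $(m,\Omega)$-profile.

Near $(\tau,\sigma)=(0,y^*)$, we have $\varphi(\sigma)=J(\sigma)$ and
$$\frac d{d\tau}\Big[e^{-m\tau}J(e^{\tau\Lambda}\sigma)\Big]=e^{-m\tau}E(e^{\tau\Lambda}\sigma)=\mathcal O(\tau^2+\|\sigma-y^*\|^2).$$
Integrating from $\tau=0$ gives $Q_0(y)-J(y)=\mathcal O(\|y-y^*\|^3)$. So $Q_0$ has the required gradient and Hessian.

*Step 3: the case $m=2$.* By (4), the ratio $\|\nabla Q_0\|^2/Q_0$ is constant along the curves $e^{\tau\Lambda}\sigma$, so we bound it on $\Sigma$. On the support of $\chi$, the second identity in (4) gives
$$\frac{\|\nabla Q_0\|^2}{Q_0}\ge\frac{4\varphi}{\|\Lambda\sigma\|^2}\ge\frac{1000}{22}>45.$$
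Near any other point of $\Sigma$, we have $Q_0(y)=500\|y\|^2/\|y^*\|^2$. Since $\|y^*\|^2\le\|\Lambda y^*\|^2=21$, the ratio there is at least $2000/21>45$. ∎

### C.3 Proof of Theorem 2

*Step 1: the instance.* Put $a=2p-1$ and $\omega=a/(n\gamma)$. Then $a(m-1)=p$ and $\theta=1-1/m$. Take $Q_0$ from Proposition 1, and define $F$ by (5) with $Q=\omega Q_0$. For a constant $\delta>0$ chosen below, let
$$h(x)=\delta\sin x^{(3)}-\frac B\delta\cos x^{(3)},\qquad B=\frac{aK}{(1-\beta)\gamma^2}.$$
Set $f_1=F+h$, $f_2=F-h$, and $f_i=F$ for $i>2$. By Lemma 2, the instance is $\theta$-admissible and its losses lie in $\mathcal H^m$. The function $F$, and hence $\ell$, does not depend on $\delta$. For every permutation $\pi$,
$$b(\pi)=-\nabla^2h(0)\nabla h(0)=-Be_3,\qquad\sum_i\|\nabla h_i(0)\|=2\delta.$$

*Step 2: a neighborhood of $y^*$.* Write $u=\Lambda y^*$ and $q=\nabla Q_0(y^*)$. By (4), $\langle q,u\rangle>0$. Choose $\zeta>0$ such that
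$$\langle q',u'\rangle>0\quad\text{whenever }\|q'-q\|\le3\zeta\text{ and }\|u'-u\|\le3\zeta.\tag{13}$$
The Jacobian of $\Phi$ at $y^*$ is Hurwitz. By Lyapunov's theorem, there are an inner product $\langle\cdot,\cdot\rangle_*$ and constants $\mu,r>0$ such that
$$\langle\Phi(y),y-y^*\rangle_*\le-\mu\|y-y^*\|_*^2\qquad\text{on }\mathcal B=\{y:\|y-y^*\|_*\le r\}.\tag{14}$$
Decrease $r$ so that $0\notin\mathcal B$ and $\|\nabla Q_0-q\|\le\zeta$ on $\mathcal B$. None of these choices depends on $\delta$.

*Step 3: the rescaled recursion.* Let $R_t=e^{-a(\ln t)\Omega}$, which is a rotation fixing $e_3$. Define $y_t$ by
$$z_t=e^{-a(\ln t)\Lambda}y_t=t^{-a}R_ty_t.$$
Suppose that $y_t\in\mathcal B$. By (4) and Lemma 2,
$$\nabla F(z_t)=-\omega t^{-p}R_t\big(\nabla Q_0(y_t)+o(1)\big).$$
Lemma 6 therefore applies. Since $(1-\beta)\gamma B/n=\omega K$, it gives
$$v_t=-\omega t^{-p}R_t\big(\nabla Q_0(y_t)-Ke_3+\varepsilon_t\big),\qquad\|\varepsilon_t\|\le\frac{2\ell\gamma}{\omega}\,\delta+o(1).\tag{15}$$
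By (7),
$$y_{t+1}=e^{a\ln(1+1/t)\Lambda}\big(y_t-\eta_tt^aR_t^{-1}v_t\big).$$
Since $\eta_t\omega t^{a-p}=(a/t)(1+o(1))$, we obtain
$$y_{t+1}=y_t+\frac at\big(\Phi(y_t)+\varepsilon_t'\big),\qquad\varepsilon_t'=\varepsilon_t+o(1).$$

Choose first $\delta$ small and then $T$ large, so that $\|\varepsilon_t\|\le2\zeta$ and $\|\varepsilon_t'\|_*\le\mu r/2$ whenever $t\ge T$ and $y_t\in\mathcal B$. The field $\Phi$ is Lipschitz on $\mathcal B$ and vanishes at $y^*$. After enlarging $T$, inequality (14) thus yields
$$\|y_{t+1}-y^*\|_*\le\Big(1-\frac{a\mu}{2t}\Big)\|y_t-y^*\|_*+\frac{a\mu r}{2t}\le r.$$
So once $y_t\in\mathcal B$ at some epoch $t\ge T$, it stays in $\mathcal B$ under every order. Since $0\notin\mathcal B$ and $x_t-z_t=\mathcal O(t^{-2p})$, it follows that $\|x_t\|=\Theta(t^{-a})$.

*Step 4: the loss increases.* Let $s\ge T$ and $y_s\in\mathcal B$. By (15) and $Ke_3-q=u$,
$$v_s=\omega s^{-p}R_su',\qquad\|u'-u\|\le3\zeta.$$
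If $\|x-z_s\|\le C\alpha_s^2$ for a fixed $C$, then $s^aR_s^{-1}x=y_s+\mathcal O(1/s)$. For $T$ large, this gives
$$\nabla F(x)=-\omega s^{-p}R_sq',\qquad\|q'-q\|\le3\zeta.$$
By (13), $\langle\nabla F(x),v_s\rangle<0$ for all such $x$.

Now let $t_0\ge T$, and let $U$ be the interior of $t_0^{-a}R_{t_0}\mathcal B$. Since $z_{t_0}=x_{t_0}$, every run from $U$ has $y_t\in\mathcal B$ for all $t\ge t_0$. By Lemma 6, (2) and (7), each $x\in[x_t,x_{t+1}]$ is within $\mathcal O(\alpha_t^2)$ of $z_t$, and also of $z_{t-1}$ when $t>t_0$. Hence
$$\langle\nabla F(x),v_t\rangle<0,\qquad\langle\nabla F(x),v_{t-1}\rangle\le0,$$
where the second inequality is trivial for $t=t_0$. By (2) and $\beta<1$, we get $\langle\nabla F(x),x_{t+1}-x_t\rangle>0$. Integrating along the segment proves (a).

*Step 5: parts (b) and (c).* Fix $t_0<T$ and an order. The map $x_{t_0}\mapsto z_T$ is continuous. It is at bounded distance from the identity, because the gradients are bounded. By Brouwer's fixed point theorem, it is onto. The preimage of the interior of $T^{-a}R_T\mathcal B$ is therefore nonempty and open. Steps 3 and 4 apply to runs from this set, which proves (b).

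For $p=1$, we have $m=2$ and $\omega=1/(n\gamma)$. As $x\to0$,
$$\frac{\|\nabla F(x)\|^2}{|F(x)-F(0)|}=(1+o(1))\,\omega\,\frac{\|\nabla Q_0(x)\|^2}{Q_0(x)}\ge\frac{45+o(1)}{n\gamma}.$$
Near the origin this exceeds $40/(n\gamma)=4/c^2$, which proves (c). ∎

### C.4 Proof of Proposition 2

Direct calculation gives
$$\nabla^2P(1,0)=\begin{pmatrix}12&0\\0&-16\end{pmatrix},\quad\nabla^2P(0,1)=\begin{pmatrix}-16&0\\0&204\end{pmatrix},\quad\nabla^2P(1,\mp1)=\begin{pmatrix}-4&\pm32\\\pm32&188\end{pmatrix}.$$
For small $s_1>0$,
$$M_\pm=e^{s_1\nabla^2P(1,\mp1)}=\begin{pmatrix}\mu_1&\pm\mu_2\\\pm\mu_2&\mu_3\end{pmatrix},\qquad0<\mu_2<\mu_1.$$
The matrix $W=M_-e^{s_2\nabla^2P(0,1)}M_+$ has upper left entry $\mu_1^2e^{-16s_2}-\mu_2^2e^{204s_2}$. We make this entry zero by taking $s_2=\ln(\mu_1/\mu_2)/110>0$. Then $M=We^{s_3\nabla^2P(1,0)}$ satisfies
$$\operatorname{tr}M=W_{22}\,e^{-16s_3},\qquad\det M=e^{-4s_3}\det W.$$
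Both tend to zero as $s_3\to\infty$, so $M$ has spectral radius less than one for large $s_3$.

Consider the periodic step function that takes the values $(1,0)$, $(1,-1)$, $(0,1)$, $(1,1)$ for times $s_3,s_1,s_2,s_1$. Its transition matrix over one period is $M$. Its mollifications are uniformly bounded and converge in $L^1$ over a period, so their transition matrices converge to $M$ by Gronwall's inequality. Some smooth periodic curve $Y$ therefore has a period map of spectral radius less than one. This gives the required estimate with some rate $\lambda_0>0$.

Finally, $\nabla^2P$ is homogeneous of degree two. Replacing $Y(\tau)$ by $\sigma Y(\sigma^2\tau)$ changes the rate to $\sigma^2\lambda_0$, which can be any positive number. ∎

### C.5 Proof of Theorem 3

We choose the permutations so that one reference run follows a shrinking copy of $Y$. We then show that the same permutations trap all nearby runs.

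*Step 1: the target curve.* Define $F$ by (5) with $m=4$ and $Q=P$, which is a $(4,0)$-profile. Then $F$ is analytic, and $\nabla^2F(x)=-\nabla^2P(x)+\mathcal O(\|x\|^6)$ near the origin. Take $Y$ from Proposition 2 with $\lambda=1+1/(n\gamma)$, and set
$$r_t=t^{-p/3},\qquad\kappa_t=n\alpha_tr_t^2=n\gamma t^{-5p/3},\qquad\tau_t=\sum_{s=1}^{t-1}\kappa_s,\qquad w_t=r_tY(\tau_t).$$
The hypothesis $p\le3/5$ gives
$$\frac1t\le\frac{\kappa_t}{n\gamma}.\tag{16}$$
Consequently, $\|w_{t+1}-w_t\|=\mathcal O(r_t/t+r_t\kappa_t)=\mathcal O(\alpha_t^2)$. If $\|z-w_t\|\le r_t$, then also $\|\nabla F(z)\|=\mathcal O(r_t^3)=\mathcal O(\alpha_t)$. Fix $D>0$ such that, for all $t$ and all such $z$,
$$\|w_{t+1}-w_t\|+n\alpha_t\|\nabla F(z)\|\le D\alpha_t^2.\tag{17}$$

*Step 2: the losses.* Let $B=4D/(1-\beta)$ and $f_i=F+h_i$, where
$$h_1=2B\sin x^{(1)},\qquad h_2=2B\sin x^{(2)},$$
$$h_3=-\tfrac12(h_1+h_2)-\cos x^{(1)}-\cos x^{(2)},\qquad h_4=-\tfrac12(h_1+h_2)+\cos x^{(1)}+\cos x^{(2)},$$
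and $h_i=0$ for $i>4$. This instance is analytic, and it is $\frac34$-admissible by Lemma 2.

At the origin, $\nabla^2h_3=I$ and $\nabla^2h_4=-I$, while the other Hessians vanish. If index 3 precedes index 4 in $\pi$, then
$$b(\pi)=B(e_1+e_2)-2B\sum_{j\in\{1,2\}\text{ placed between }3\text{ and }4}e_j.$$
So each of the four vectors $B(\pm1,\pm1)$ equals $b(\pi)$ for some $\pi$.

*Step 3: the reference run.* Let $t_0\ge T$, where $T$ is large and $\alpha_T\le1/(6nL)$. Start a run $(\bar x_t)$ at $w_{t_0}$, and let $(\bar z_t)$ be its auxiliary sequence. At epoch $t$, choose $\pi^t$ so that the $j$-th coordinate of $b(\pi^t)$ is $-B$ if $(\bar z_t-w_t)^{(j)}\ge0$, and $B$ otherwise. We claim that
$$|(\bar z_t-w_t)^{(j)}|\le8D\alpha_t^2\qquad(j=1,2,\ t\ge t_0).\tag{18}$$
This holds at $t_0$. If it holds at $t$, then (7), (17) and the last statement of Lemma 6 give
$$\bar z_{t+1}-w_{t+1}=\bar z_t-w_t+(1-\beta)\alpha_t^2b(\pi^t)+\varepsilon_t,\qquad\|\varepsilon_t\|\le(D+o(1))\alpha_t^2\le2D\alpha_t^2.$$
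Each coordinate thus moves against its sign by an amount between $2D\alpha_t^2$ and $6D\alpha_t^2$. Its new modulus is at most $6D\alpha_t^2\le8D\alpha_{t+1}^2$. This proves (18). By Lemma 6,
$$\bar x_t=w_t+\mathcal O(\alpha_t^2)=r_t\big(Y(\tau_t)+o(1)\big).$$
From now on, the order just constructed is fixed.

*Step 4: nearby runs.* Let $(x_t)$ be another run with this order, and put $\xi_t=(x_t-\bar x_t)/r_t$. If $\|\xi_t\|\le1$, the matrix in Lemma 5 satisfies
$$H_t=-r_t^2\big(\nabla^2P(Y(\tau_t))+\mathcal O(\|\xi_t\|)+o(1)\big).$$
The error coefficient in (6) is $\mathcal O(\alpha_t^2)=o(\kappa_t)$. In addition,
$$\Psi(\tau_{t+1},\tau_t)=I+\kappa_t\nabla^2P(Y(\tau_t))+\mathcal O(\kappa_t^2).$$
Hence, for $t>t_0$,
$$\Big\|\frac{r_{t+1}}{r_t}\xi_{t+1}-\Psi(\tau_{t+1},\tau_t)\xi_t\Big\|\le\kappa_t\big(C\|\xi_t\|+o(1)\big)\|\xi_t\|.\tag{19}$$

Define the norms $|\xi|_\tau=\sup_{s\ge0}e^{\lambda s}\|\Psi(\tau+s,\tau)\xi\|$. By Proposition 2 and this definition,
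$$\|\xi\|\le|\xi|_\tau\le C\|\xi\|,\qquad|\Psi(\tau+s,\tau)\xi|_{\tau+s}\le e^{-\lambda s}|\xi|_\tau\quad(s\ge0).$$
By (16), $r_t/r_{t+1}\le1+1/t\le e^{\kappa_t/(n\gamma)}$. Writing $V_t=|\xi_t|_{\tau_t}$, we deduce from (19) and the choice of $\lambda$ that
$$V_{t+1}\le\Big(e^{-\kappa_t}+\kappa_t\big(CV_t+o(1)\big)\Big)V_t.$$
Since $\kappa_t\to0$, we can choose $\epsilon\in(0,1)$ and enlarge $T$ so that $V_t\le\epsilon$ implies $V_{t+1}\le V_t$ for all $t>t_0\ge T$.

By continuity, $V_{t_0+1}<\epsilon$ for all initial points in an open neighborhood of $w_{t_0}$. For these points, $\|x_t-\bar x_t\|\le\epsilon r_t$ for all $t>t_0$. Therefore $\|x_t\|=\mathcal O(t^{-p/3})$. ∎

### C.6 Proof of Corollary 1

If $p>\max\{p_m,3/5\}$, apply Theorem 1 with $\min\{m,4\}$ in place of $m$. For $C^\infty$ or analytic losses and $p>3/5$, apply it with $m=4$.

For the converse, take $t_0\ge T$ large enough that $\alpha_{t_0}\le1/(6nL)$. If $p\le3/5$, Theorem 3 gives a counterexample in every class considered. If $1/2<p\le p_m$, then $(3p-1)/(2p-1)\ge m$, so Theorem 2(a) gives a counterexample in $\mathcal H^m$. This proves (a).

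The open set in Theorem 2(a) is the same for all orders. Together with Remark 1, this proves (b). ∎
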